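\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\conv}{conv}
\newcommand{\EV}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\C}{\mathcal{C}}
\newcommand{\RR}[1]{\mathcal{R}_{\mathrm{#1}}}

\begin{document}
\title{Lossy sum reconstruction without dither:\\ a short proof for the doubly symmetric binary source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the lossy K\"orner-Marton achievability result of Adikari and Draper. For a doubly symmetric binary source with crossover probability $p$, the modulo-two sum can be reconstructed with Hamming distortion $q*q$ at rate $h(p*q*q)-h(q)$ per encoder, where $0\le p,q\le\frac12$ and zero distortion is read as vanishing distortion. We keep their minimum distance encoder and decoder, and show that dither is unnecessary. The proof consists of four elementary estimates for a pair of random matrices and invokes no coding theorem. The same estimates give both of their inner bounds for common sum reconstruction.
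\end{abstract}

\begin{IEEEkeywords}
source coding, modulo-two sum, linear codes, dither, common reconstruction
\end{IEEEkeywords}

\section{Introduction}

Consider two terminals that observe the two components of a Doubly Symmetric Binary Source (DSBS) and exchange one message each. In the Common Sum Reconstruction (CSR) problem of Adikari and Draper \cite{AD}, they must agree on an estimate of the modulo-two sum of their observations. The authors of \cite{AD} give two inner bounds and one outer bound for this problem under Hamming distortion. Two of these are applications of theorems of Steinberg \cite{St} and of Wyner and Ziv \cite{WZ}. The remaining one rests on their main coding result \cite[Proposition~2]{AD}, which concerns the Lossy K\"orner-Marton (LKM) problem. Our goal is a simple and complete proof of that result.

The difficulty is that both encoders quantize with the same linear code, so their quantization errors are dependent. In \cite{AD} the errors are decoupled by dither. Two observations make this unnecessary. First, the uniform source already randomizes the code. Seen from the source word, a random linear code is a random coset, and it contains two distinct words no more often than independence would predict. Second, unless the sources are identical, the two encoders rarely choose the same codeword. A union bound then compares the two errors directly with independent Bernoulli noise. This one comparison controls both the distortion and the rate.

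Sec.~\ref{sec:def} contains the definitions, and Sec.~\ref{sec:lkm} the main result and its entire proof. For completeness, we recover the other inner bound in Sec.~\ref{sec:cr} and the outer bound in Sec.~\ref{sec:wz}. We compare proofs in Sec.~\ref{sec:cmp} and conclude in Sec.~\ref{sec:end}.

\section{Definitions and notations}\label{sec:def}

Words lie in $\F^n$, and we omit the superscript $n$. We write $\wt(\cdot)$ for Hamming weight, $d(x,y)=\wt(x+y)/n$ for distortion, $h$ for binary entropy, and $a*b=a(1-b)+(1-a)b$. Logarithms are binary. A block of a DSBS$(p)$, $0\le p\le\frac12$, is a pair $(X,Y)$ in which $X$ is uniform, and $Z=X+Y$ is independent of $X$ with i.i.d.\ Bernoulli$(p)$ entries.

In both problems $X$ and $Y$ are encoded separately by deterministic maps. In an LKM scheme, one decoder estimates $Z$ from the two messages. In a CSR scheme, each terminal estimates $Z$ from its own source and the other message. A triple $(R_1,R_2,D)$ is \emph{achievable} if, for every $\epsilon>0$ and all large $n$, there is a scheme in which
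\begin{itemize}
\item message $j$ has at most $n(R_j+\epsilon)$ bits;
\item each estimate has expected distortion at most $D$ if $D>0$, and at most $\epsilon$ if $D=0$;
\item for CSR, the two estimates differ with probability at most $\epsilon$.
\end{itemize}
The set of CSR-achievable triples is $\RR{CSR}$. The all-zeros estimate shows that it contains
\[
\RR{B}=\{(R_1,R_2,D)\mid R_1,R_2\ge0,\ D\ge p\}.
\]

These are the definitions of \cite{AD}, except for the usual tolerance at $D=0$. That tolerance is necessary. For $0<p<\frac12$ every source pair has positive probability, so distortion exactly zero forces injective encoders and excludes the point $(h(p),h(p),0)$ claimed in \cite{AD}.

Let $B_t=\{x\mid\wt(x)\le nt\}$. Besides Chebyshev's inequality, the main proof uses two textbook facts. By Stirling's formula, for fixed $t>0$,
\begin{equation}\label{eq:ball}
\log|B_t|=nh(\min\{t,\tfrac12\})+o(n).
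\end{equation}
By Hoeffding's inequality \cite{Ho}, a sum of $n$ independent bits exceeds its mean by $n\delta$ or more with probability at most $e^{-2n\delta^2}$ for $\delta>0$, and likewise for the lower tail.

\section{Inner bound with Lossy K\"orner-Marton problem}\label{sec:lkm}

K\"orner and Marton \cite{KM} show that a common linear map conveys $Z$ losslessly at rate $h(p)$ per encoder. Krithivasan and Pradhan \cite{KP} and Lim et al.\ \cite{Lim19} develop lossy versions for general sources, using nested codes and joint typicality. The authors of \cite{AD} instead use the following minimum distance scheme.

\subsection{Coding scheme}

Given $U\in\F^{m\times n}$ and $V\in\F^{r\times n}$, let $\C=\ker U$, and let $Q(x)$ be a word of $\C$ nearest to $x$. Define
\begin{align*}
f(x)&=VQ(x),\\
g(u,v,s)&=\argmin_{z:\ Uz=s,\ Vz=u+v}\wt(z).
\end{align*}
Ties are broken by any fixed rule, for example lexicographically. The argument $s$ carries the dither in \cite{AD}, and we set it to zero. Thus the encoders send $f(X)$ and $f(Y)$, and the decoder outputs $g(f(X),f(Y),0)$. This is the lightest codeword with the same image under $V$ as $Q(X)+Q(Y)$.

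\subsection{Achievability of the coding scheme}

\begin{prop}[cf.\ {\cite[Proposition~2]{AD}}]\label{prop:lkm}
Let $(X,Y)$ be a DSBS$(p)$ with $0\le p\le\frac12$. Let $\RR{C}$ consist of the triples that satisfy, for some $0\le q\le\frac12$,
\[
R_1,R_2\ge h(p*q*q)-h(q),\qquad D\ge q*q.
\]
Every triple in $\RR{C}$ is LKM-achievable by the scheme above, with suitable matrices $(U,V)$ and no dither. Moreover, $\conv(\RR{C}\cup\RR{B})\subseteq\RR{CSR}$.
\end{prop}

\begin{proof}
If $p=0$, the messages coincide and the decoder outputs $0=Z$, whatever the matrices. So let $p>0$. Fix $0<q<\frac12$ and $\delta>0$, put $t=p*q*q+\delta>q$, and for large $n$ set
\[
m=\lfloor\log(|B_q|/n)\rfloor,\qquad r=\lceil\log(n|B_t|)\rceil-m.
\]
Draw $U$ uniformly among the matrices of rank $m$, and $V$ uniformly among all matrices, independently of each other and of the source.

By symmetry, each $v\ne0$ satisfies
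\begin{equation}\label{eq:code}
\Pr(v\in\C)=\frac{2^{n-m}-1}{2^n-1}\le2^{-m}.
\end{equation}
Since $X$ is uniform and $\C$ is linear, for $a\ne b$ we have
\begin{align}
\Pr(X+a\in\C)&=2^{-m},\label{eq:one}\\
\Pr(X+a,\,X+b\in\C)&=2^{-m}\Pr(a+b\in\C)\le2^{-2m}.\label{eq:two}
\end{align}
Both remain true given $Z$, which is independent of $(X,\C)$.

For comparison, let $N,N'$ have i.i.d.\ Bernoulli$(q)$ entries, with $Z,N,N'$ independent. Each $w\in B_q$ has $\Pr(N=w)\ge2^{-nh(q)}$, because $q<\frac12$. Hence
\begin{equation}\label{eq:dom}
2^{-m}\le K\Pr(N=w)\quad\text{for } w\in B_q,
\end{equation}
where $K=2^{nh(q)-m}=2^{o(n)}$ by \eqref{eq:ball}.

Let $W=X+Q(X)$ and $W'=Y+Q(Y)$ be the quantization errors. The decoder aims for the codeword
\[
S=Q(X)+Q(Y)=Z+W+W'.
\]

\emph{Step 1: The errors lie in $B_q$.}
By \eqref{eq:one} and \eqref{eq:two}, the number of codewords in $X+B_q$ has mean $\mu=2^{-m}|B_q|\ge n$ and variance at most $\mu$. By Chebyshev's inequality it is zero with probability at most $1/n$. Thus $\Pr(W\notin B_q)\le1/n$. The same holds for $W'$, since $Y$ is also uniform.

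\emph{Step 2: The two codewords differ.}
If $S=0$, then $Z+W=W'$. Summing \eqref{eq:one} over the possible values of $W$ and using \eqref{eq:dom} gives
\begin{align*}
\Pr(W,W'\in B_q,\ S=0)&\le K\Pr(Z+N\in B_q)\\
&\le Ke^{-2n(p*q-q)^2}.
\end{align*}
This tends to zero, since $p*q-q=p(1-2q)>0$.

\emph{Step 3: The errors add like independent noise.}
Call $(z,w,w')$ \emph{heavy} if $\wt(w+w')>n(q*q+\delta)$ or $\wt(z+w+w')>nt$. Given $Z=z$, the event $(W,W')=(w,w')$ requires $X+w$ and $X+z+w'$ to be codewords. If $z+w+w'\ne0$, this has probability at most $2^{-2m}$ by \eqref{eq:two}. Summing over heavy triples and using \eqref{eq:dom} twice gives
\begin{multline*}
\Pr\big(W,W'\in B_q,\ S\ne0,\ (Z,W,W')\text{ heavy}\big)\\
\le K^2\Pr\big((Z,N,N')\text{ heavy}\big)\le2K^2e^{-2n\delta^2},
\end{multline*}
which also tends to zero.

\emph{Step 4: The decoder finds $S$.}
If $S\in B_t$ and the output is not $S$, then some other $c\in\C\cap B_t$ has $Vc=VS$. Given $(\C,S)$, each such equality has probability $2^{-r}$. By \eqref{eq:code} and $2^m\le|B_t|$, the event has probability at most
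\[
2^{-r}\,\EV|\C\cap B_t|\le2^{-r}(1+2^{-m}|B_t|)\le2/n.
\]

Together, the four steps show that with probability $1-o(1)$ the output is $S$ and $d(Z,S)=\wt(W+W')/n\le q*q+\delta$. Some fixed pair $(U,V)$ therefore has expected distortion at most $q*q+\delta+o(1)$. By \eqref{eq:ball}, its rate $r/n$ tends to $h(\min\{t,\frac12\})-h(q)$.

Now take $\epsilon>0$ and a triple in $\RR{C}$ with parameter $q_0$. There are $q\in(0,\frac12)$ arbitrarily near $q_0$ with $q*q$ strictly below the permitted distortion: take $q<q_0$ if $q_0>0$, and $q$ small otherwise. By continuity, such a $q$ and a small $\delta$ meet both the rate and the distortion requirements for all large $n$. This proves the first claim.

For CSR, each terminal knows both messages and runs the same decoder, so $\RR{C}\subseteq\RR{CSR}$. Time-sharing attains any triple of the convex hull up to an arbitrarily small excess distortion $\eta$. If $D>0$, we remove the excess by exchanging a small fraction $\gamma$ of the symbols uncoded. This costs rate $\gamma$ and leaves distortion at most $(1-\gamma)(D+\eta)\le D$, once $\eta\le\gamma D$.
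\end{proof}

The proof also covers the dithered scheme of \cite{AD}. Add independent uniform dithers to the two quantizer inputs, and let $e$ be their sum. The decoder adds $Ve$ to one message and uses $s=Ue$. Then $S=Z+W+W'$ lies in $e+\C$, and the codewords coincide when $S=e$. In Step~2 the word $Z+N$ becomes the uniform word $Z+e+N$, which lies in $B_q$ with exponentially small probability for every $p$. Steps 1, 3 and 4 hold given the dithers, with $S\ne e$ in Step~3 and $e+\C$ in Step~4.

\section{Inner bound with Steinberg's common reconstruction problem}\label{sec:cr}

Let $G(q)=h(p*q)-h(q)$. The other inner bound in \cite{AD} uses Steinberg's theorem \cite{St} once in each direction. It also follows by applying the estimates above to nested linear codes with decoder side information, a construction described in \cite{ZSE}.

\begin{prop}[{\cite[Proposition~1]{AD}}]\label{prop:cr}
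For a DSBS$(p)$ with $0\le p\le\frac12$, let $\RR{A}$ consist of the triples with $R_1\ge G(q_1)$, $R_2\ge G(q_2)$ and $D\ge q_1*q_2$ for some $0\le q_1,q_2\le\frac12$. Then $\conv(\RR{A}\cup\RR{B})\subseteq\RR{CSR}$.
\end{prop}

\begin{proof}
Write $(X_1,X_2)=(X,Y)$, and fix $0<q_1,q_2<\frac12$ and $\delta>0$. Draw two independent pairs $(U_j,V_j)$ as before, with $q_j$ and $t_j=p*q_j+\delta$ in place of $q$ and $t$. Terminal $j$ sends $V_jQ_j(X_j)$. Among the words of $\C_j$ with this image, the other terminal selects one nearest to its own source. It outputs the sum of this word and its own codeword.

By Step~1, $W_j\in B_{q_j}$ with probability $1-o(1)$. As in Step~2,
\[
\Pr(W_1\in B_{q_1},\ Z+W_1\notin B_{t_1})\le K_1e^{-2n\delta^2}.
\]
So $Q_1(X_1)\in X_2+B_{t_1}$ with probability $1-o(1)$. On average this ball contains $2^{-m_1}|B_{t_1}|$ words of $\C_1$. As in Step~4, another of them has the same image with probability at most $1/n$. The other direction is symmetric, so both terminals output $Z+W_1+W_2$ with probability $1-o(1)$.

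For the distortion, condition on source values with $X_j\notin B_{q_j}$ for both $j$. These have total probability $1-o(1)$. For $w_j\in B_{q_j}$ the words $X_j+w_j$ are then nonzero. By \eqref{eq:code} and independence of the codes, $(W_1,W_2)=(w_1,w_2)$ has conditional probability at most $2^{-m_1-m_2}$. The summation of Step~3 now gives $\wt(W_1+W_2)\le n(q_1*q_2+\delta)$ with probability $1-o(1)$.

Fix matrices for which the union of all these failure events has probability $o(1)$. As $\delta\to0$, the limiting rates tend to $G(q_j)$. Continuity in $q_j$ and the last paragraph of the proof of Proposition~\ref{prop:lkm} complete the argument.
\end{proof}

\section{Outer bound with Wyner-Ziv problem}\label{sec:wz}

Let $\RR{TSE}\supseteq\RR{CSR}$ be the region of two-terminal sum estimation, in which the estimates need not agree. Put $G_0(D)=G(D)$ for $0\le D<p$ and $G_0(D)=0$ for $D\ge p$. Its lower convex envelope $R_{\mathrm{WZ}}$ is continuous and nonincreasing. The argument below is that of Wyner and Ziv \cite{WZ}, combined with the reduction in \cite{AD}; see also \cite{Ya}. We claim no novelty for it.

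\begin{prop}[{\cite[Proposition~3]{AD}}]
For a DSBS$(p)$ with $0\le p\le\frac12$,
\[
\RR{TSE}=\{(R_1,R_2,D)\mid D\ge0,\ R_1,R_2\ge R_{\mathrm{WZ}}(D)\}.
\]
\end{prop}

\begin{proof}
Each link of Sec.~\ref{sec:cr} delivers its source with rate and distortion arbitrarily near $G(q)$ and $q$. The receiver adds its own source to estimate $Z$. Time-sharing with $\RR{B}$, as before, gives achievability.

For the converse, let $M$ be the message describing $X$, and let subscripts now denote coordinates. Put $A_i=(M,(Y_k)_{k\ne i})$, and let $\alpha_i\le\frac12$ be the smaller posterior probability of $X_i$ given $A_i$. Since $Z_i$ is independent of $(X_i,A_i)$,
\begin{align*}
H(M)&\ge I(X;M\mid Y)\ge\sum_iI(X_i;A_i\mid Y_i)\\
&=\sum_i\big[H(Y_i\mid A_i)-H(X_i\mid A_i)\big]=\sum_i\EV G(\alpha_i).
\end{align*}
Guessing $Z_i$ from $(A_i,Y_i)$ is equivalent to guessing $X_i$, and the least error probability is $\EV\min\{\alpha_i,p\}$. Also $G(\alpha)\ge R_{\mathrm{WZ}}(\min\{\alpha,p\})$. Jensen's inequality and monotonicity give $R_1+\epsilon\ge R_{\mathrm{WZ}}(D+\epsilon)$. Let $\epsilon\to0$, and argue symmetrically for $R_2$.
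\end{proof}

\section{Comparison of proofs}\label{sec:cmp}

The proof of the LKM result sketched in \cite{AD} combines Goblick's theorem on linear source codes \cite{Go}, two dither sequences, the lossless coding lemma of \cite{KM}, and a count of the words in a coset. Completing it requires more. The word $S$ need not be i.i.d., so its marginal statistics do not suffice for the lossless lemma. One must also count the \emph{light} words of the coset, and fix the dithers to obtain deterministic maps. The proof of Proposition~\ref{prop:lkm} uses neither coding theorem and no dither. The pair bound \eqref{eq:two}, which shows that the quantizer is good, also decouples the errors.

The general bounds of \cite{KP,Lim19} cover many more sources and, with binary symmetric test channels, lead to the same rate expression. They concern typicality encoders and decoders, rather than the scheme above. In that approach a shared linear code is not covered by the standard Markov lemma, and a special version is needed; see \cite[Appendix~F]{Lim16}. Here Steps 2 and 3 do that work with two binomial tail bounds.

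The individual tools are known. Step~1 is the standard second moment covering argument, used for lattices in \cite{OE}, for example. Step~4 is the random parity check argument of Elias \cite{El} that underlies \cite{KM}. Bounding the law of a quantization error by a subexponential multiple of an i.i.d.\ law, as in \eqref{eq:dom}, follows an idea of Erez and Zamir \cite{EZ}. The union bound over codeword pairs is similar in spirit to the Markov lemma of \cite{Lim16}. What we add is the use of the source itself in place of dither, and the observation in Step~2 that the only exception to \eqref{eq:two} is negligible.

\section{Conclusion}\label{sec:end}

For a DSBS under Hamming distortion, the LKM result of \cite{AD} follows from one second moment estimate and three union bounds. It holds for two identical deterministic encoders and a minimum weight decoder. The example used in \cite{AD} to motivate dither, $p=0$, is the only case in which Step~2 fails, and there the undithered decoder is exact.

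\end{document}
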